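# HOW WELL CAN AGENTS TIME THE BUILDING OF OVERLAPPING TOOLS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When parameters are known and each tool serves one task type, an agent should build a tool exactly when its expected saving over the remaining horizon exceeds its cost. We determine how much of this guarantee survives when tools overlap. Our model has $T$ i.i.d. tasks, unit patch cost, task-triggered builds costing at least $b\ge1$, and random tools whose savings follow a known law. Write $n=T/b$. A single overlapping tool can make the remaining-horizon rule $\Omega(n)$ times as costly as the optimum. With unknown demand, the best competitive ratio in the limit of large $b$ is $\ln n-\ln\ln n$, up to an additive constant. The lower bound is unconditional, and it is matched by a deterministic rule that values reuse by *elapsed* time. For every fixed $b$, the best ratio is $\Theta(\log T)$. Even with known demand, no polynomial-time policy guarantees $(1-\varepsilon)\ln n$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

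## 1 INTRODUCTION

An agent serving a stream of tasks can patch the current task, reuse a stored tool, or pay to build a new one. Anonymous (2026) formalizes this choice and solves it in a separable model with known parameters. The optimal policy compares the build cost with the current saving plus the expected saving over the remaining horizon. That paper's controller, Demand-Sensitive Acquisition (DSA), uses a score of the same form.

The same paper shows why separability is restrictive: 83 of its 108 generated API migrations transfer safely to another coding pattern. It derives the marginal value of an overlapping tool for a frozen library, but gives no dynamic guarantee under overlap. We ask *how far the exact acquisition theorem can be extended once tools serve several types.*

The difficulty is that builds are task-triggered. The most useful tool can be built only when the right task arrives, and the agent may not know whether that task will return. Meanwhile, many narrow tools can each look profitable. A remaining-horizon score is most permissive at the start of the stream, just when waiting for a broader tool is most valuable.

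**Summary of Contributions.** We consider i.i.d. tasks, unit patch cost, and build costs of at least $b\ge1$. Overlap is arbitrary, and the law of each candidate's savings is known. Ratios are measured against the optimal causal policy that knows demand, and $n=T/b$.

**(1) The optimal ratio up to an additive constant.** For each integer $n\ge16$, as $b\to\infty$, no policy with unknown demand beats $\ln n-\ln\ln n$. Elapsed-Time Acquisition (ETA) achieves $\ln n-\ln\ln n+22$ whenever $b\ge n^4$.

**(2) Small costs and known demand.** A randomized variant achieves $O(1+\log n)$ for all $1\le b\le T$, without knowing demand or the horizon. This order is optimal for fixed $b$. Knowing demand does not improve the leading term $\ln n$ for polynomial-time policies, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**(3) Failure of remaining-horizon scores.** On an instance with one overlapping tool, the overlap-corrected score has ratio at least $n/15$. Over a longer stream, every fixed nonincreasing replacement for the remaining horizon has ratio at least $\sqrt n/15$.

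Section 3 defines the problem, Section 4 presents the controllers, Section 5 states the guarantees, and Section 6 gives the examples. Appendix A contains all proofs.

## 2 Related Work

**Persistent agent capabilities.** The exact policy of Anonymous (2026) requires separability and known parameters. Ming et al. (2026) keep a compiling agent's cost within $1+\epsilon$ of never compiling, which gives no guarantee against the best acquisition policy. Xu et al. (2026) obtain tight regret rates for generating reusable actions under a quadratic mismatch loss that must be learned. We assume the transfer law is known and impose no geometry on it.

**Online and stochastic covering.** The closest algorithmic precursor is LearnOrCover (Gupta et al., 2021), which is $O(\log(mN))$-competitive for random-order set cover with $m$ sets and $N$ elements. Gupta et al. (2025) derive such guarantees from online learning. These algorithms choose which sets to buy from the whole family. Here each period offers only one build, its outcome is random, and the offer may never recur. Our bounds do not depend on the number of types or tools, and for large $b$ they identify the first two terms of the optimal ratio.

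**Techniques.** Slavík (1997) proved that offline greedy set cover has ratio $\ln N-\ln\ln N+\Theta(1)$. His observation that indivisible purchases yield the second term motivates our potential function. In our problem this expression is also an information-theoretic limit for all policies.

We also borrow descending thresholds (Badanidiyuru & Vondrák, 2014), comparison with a policy's expected purchases (Goemans & Vondrák, 2006), multiplicative updates with a floor (Herbster & Warmuth, 1998; Cesa-Bianchi et al., 2007), and sample compression (Littlestone & Warmuth, 1986). Our main lower bound uses independent partitions, as in Feige (1998) and the secretary instances of Abdi et al. (2026). The fixed-cost lower bound adapts the halving adversary of online set cover (Alon et al., 2009).

## 3 Problem Setup

### 3.1 Problem Formulation

Fix integers $1\le b\le T$ and a finite type set $\mathcal X$. A *tool* is a function $A:\mathcal X\to[0,1]$ giving its saving on each type. It *serves* a type if the saving is 1. Patching costs 1, so the cheapest patch or reuse action with library $L$ costs

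$$r_L(y)=1-\max\big(\{0\}\cup\{A(y):A\in L\}\big).$$

The library starts empty. In period $t$, the agent sees a type $X_t=x$ and takes one of two actions.

1. **Patch or reuse** costs $r_{L_t}(x)$.
2. **Build** draws a fresh pair $(G,A)$ from a law $Q_x$, costs $b_x+(1-G)r_{L_t}(x)$, and adds $A$ to the library.

Here $G\in\{0,1\}$ records success on the current task, and a rejected candidate is represented by $A\equiv0$. The collection $(b_x,Q_x)_{x\in\mathcal X}$ is the *catalog*. It is separable if every tool vanishes outside its triggering type.

### 3.2 Key Quantities

**Definition 1 (Residual cost and marginal saving).** *Let $\delta(x,y,L)=\mathbb E_{A\sim Q_x}[r_L(y)-r_{L\cup\{A\}}(y)]\in[0,1]$. For a distribution $\nu$ on types, put*

$$u_\nu(L)=\sum_y\nu(y)r_L(y),\qquad \Delta_\nu(x,L)=\sum_y\nu(y)\delta(x,y,L).$$

We omit the subscript when $\nu$ is the true demand $p$.

**Definition 2 (Benchmarks).** *Let $J(\pi)$ be the expected total cost of policy $\pi$. Let $J^*$ be its minimum over causal policies that know $p$. Let $J^{\rm seq}$ be its minimum over policies that also see the whole task sequence in advance, but see a build's outcome only after paying.*

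Every policy either builds or patches all $T$ tasks, so $b\le J^{\rm seq}\le J^*\le T$. In particular, never building has ratio at most $n=T/b$.

**Scope.** We do not study learning the transfer law. We also allow builds on types that are already served, which DSA's scope gate forbids. Proposition 5 shows that this freedom is necessary.

## 4 Method

### 4.1 Controller Overview

ETA multiplies marginal saving by a horizon that grows with elapsed time. It stops building once that horizon reaches $T$.

> **Algorithm 1** Elapsed-Time Acquisition (for $n\ge16$)
>
> 1. Set $\gamma=\max\{4,(\ln n)/8\}$ and $T_0=\lceil T/\gamma\rceil$.
> 2. Patch the first $b$ tasks and let $\hat p$ be their empirical distribution.
> 3. Number the remaining periods $t=1,\dots,T-b$.
> 4. Build if $t\le T_0$ and $\gamma t\,\Delta_{\hat p}(X_t,L_t)>b_{X_t}$. Otherwise patch or reuse.

### 4.2 Online Value Estimation

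When $b$ is small, the initial sample is too short. *Weighted ETA* has no initial sample and builds in period $t$ with probability $w_t(X_t)/t$.

Let $t_x=\lceil b_x/3\rceil$. Set $w_t(x)=0$ for $t<t_x$ and $w_{t_x}(x)=1/t_x$. For $t\ge t_x$, update

$$g_t(x)=\delta(x,X_t,L_t)-\frac{b_x}{3t},\qquad w_{t+1}(x)=\operatorname{clip}_{[1/t,\,t]}\Big(w_t(x)\big(1+g_t(x)/3\big)\Big).\tag{1}$$

Each task is thus scored against the library present when it arrived. The weight $w_t(X_t)$ can be recomputed from the history with at most $t$ evaluations of $\delta$. Neither controller enumerates the types.

## 5 Theory

### 5.1 Overlapping Stochastic-Admission Model

**Assumption 1.** *Tasks are i.i.d. from $p$. Given its triggering type, each build outcome is independent of all other tasks and outcomes. Every $b_x$ is at least $b$, and the agent knows the catalog.*

Under this assumption, the minimax competitive ratio is

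$$R(T,b)=\sup_{\text{catalogs}}\ \inf_\pi\ \sup_p\ \frac{J(\pi)}{J^*}.$$

The infimum covers all randomized causal policies that know $T$ but not $p$, with no limit on computation.

### 5.2 Optimal Competitive Ratio

**Theorem 1 (Optimal ratio for large build costs).** *Under Assumption 1, ETA satisfies $J\le(\ln n-\ln\ln n+22)J^*$ whenever $n\ge16$ and $b\ge n^4$. For every integer $n\ge16$,*

$$\ln n-\ln\ln n\ \le\ \liminf_{b\to\infty}R(nb,b)\ \le\ \limsup_{b\to\infty}R(nb,b)\ \le\ \ln n-\ln\ln n+22.$$

*The lower bound holds even when all builds cost $b$, succeed, and return deterministic tools.*

**Why elapsed time works.** By period $t$, the optimum has had only $t$ opportunities to build. The opportunities it used therefore recur at a rate of about $1/t$. If our library is much worse than the optimum's, good offers must be arriving at that rate, and a growing horizon eventually accepts them.

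**Why no policy does better.** The hard instance contains many partitions of the demand, with one tool per part. The triggers of one hidden partition recur often. The other partitions are so numerous that some appear equally often by chance. An agent knows almost exactly what each tool saves, but cannot tell whether the tools that complement it will be offered again.

### 5.3 Arbitrary Build Costs

**Theorem 2 (Logarithmic ratio at every cost).** *Under Assumption 1, Weighted ETA satisfies $J\le81(1+\ln n)J^{\rm seq}$ for all $1\le b\le T$. Moreover,*

$$R(T,b)\ge\frac1{12}\left(\frac{\ln T}{\ln(8b)}-2\right).$$

*Hence $R(T,b)=\Theta(\log T)$ for every fixed $b$.*

### 5.4 Known Demand

With known demand and unlimited computation, ratio 1 is attainable by definition. Efficient policies cannot improve on the leading term of Theorem 1.

**Theorem 3 (Computational limit).** *Fix $\varepsilon\in(0,1)$ and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No policy running in time polynomial in $T$ and the instance size guarantees ratio $(1-\varepsilon)\ln n$ for all sufficiently large $n$. This holds even with known $p$, deterministic tools, and a common build cost $b\ge n^4$.*

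## 6 Examples

**Remaining-horizon rules.** Fix numbers $h_1\ge\dots\ge h_T\ge0$, which may depend on the instance. The corresponding *horizon rule* knows $p$ and builds on type $x$ when

$$\mathbb E_{Q_x}[G]\,r_{L_t}(x)+h_t\,\Delta(x,L_t)-b_x>0.\tag{2}$$

For $h_t=T-t$, this is the score $\Psi$ of Anonymous (2026), corrected for overlap using that paper's Proposition 7.

**Theorem 4 (One overlapping tool suffices).** *Let $K\ge4$ be even and $b\ge K$. Take $K$ equally likely types, with builds that cost $b$ and always succeed and are admitted. The tool for type 1 serves types $1,\dots,K-1$. Every other tool serves only its own type.*

*(a) If $T=Kb$, the rule with $h_t=T-t$ has ratio at least $n/15$.*

*(b) If $T=K^2b$, every horizon rule has ratio at least $\sqrt n/15$.*

The rule that is exactly optimal under separability therefore has a worst-case ratio no better, in order, than never building.

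**The scope gate.** Call a policy *gated* if it never builds on a type that its library already serves.

**Proposition 5 (Cost of the gate).** *For $T\ge2$ and $1\le b\le T$, there is an instance with random tools on which every gated causal policy has ratio at least $n/32$, even with known demand.*

## 7 Conclusion

With known transfer laws and unknown i.i.d. demand, overlap replaces exact optimality by a ratio of $\ln n-\ln\ln n+O(1)$ in the large-cost limit. The rule attaining this ratio becomes more permissive over time until its cutoff, whereas the separable optimum becomes more selective.

**Potential extensions.** The lower bound in Theorem 1 takes $b$ very large relative to $n$. We do not determine $R(T,b)$ between that regime and fixed $b$. Changing demand also remains open.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. They have not been independently checked.

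## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond standard inequalities, the only external result used is the set-cover hardness theorem stated in Appendix A.6.

# Appendix

**Appendix Roadmap.** Section A.1 gives shared lemmas. Sections A.2–A.3 prove Theorem 1, A.4–A.5 prove Theorem 2, A.6 proves Theorem 3, and A.7 verifies the examples.

## A Formal Model and Proofs

### A.1 Notation and Comparison Lemmas

We draw an outcome $(G_t,A_t)\sim Q_{X_t}$ for every period and reveal it only after a build. In all constructions, builds cost $b$, $G=1$, and a tool saves nothing on types it does not serve.

The cost of period $t$ lies between

$$r_{L_t}(X_t)+(b_{X_t}-1)\mathbf 1\{\text{build}\}\quad\text{and}\quad r_{L_t}(X_t)+b_{X_t}\mathbf 1\{\text{build}\}.\tag{3}$$

For a causal policy, $X_t$ is independent of $L_t$. Since libraries only grow, a causal policy making $N$ builds satisfies

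$$J\ge\mathbb E\big[(b-1)N+T\,u(L_{T+1})\big].\tag{4}$$

Fix a *comparator* policy, which may see its task sequence in advance, and run it on an independent stream. Write $L_t^\circ$ for its library, $J^\circ$ for its expected cost, and $B^\circ$ for its expected build spending. Put $U^\circ=\sum_{t=1}^T\mathbb E\,u(L_t^\circ)$. Note that $J^\circ\ge\max\{b,B^\circ\}$.

**Lemma 6 (Recurring opportunities).** *There are deterministic numbers $v_t(x)\in[0,t]$, nondecreasing in $t\le T$, such that for every library $L$ and distribution $\nu$,*

$$\sum_xp(x)v_t(x)b_x\le2B^\circ,\qquad \sum_xp(x)v_t(x)\Delta_\nu(x,L)\ge2u_\nu(L)-2e_t(\nu).$$

*Here $e_t(\nu)=\mathbb E\,u_\nu(L^\circ_{\lfloor t/2\rfloor+1})$ is linear in $\nu$, and $\sum_{t=1}^Te_t(p)\le2U^\circ$.*

*Proof.* Define

$$v_t(x)=2\sum_{\tau\le t/2}\Pr(\text{comparator builds at }\tau\mid X_\tau=x),$$

with $v_t(x)=0$ if $p(x)=0$. The range, monotonicity, and first inequality are immediate.

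Savings combine by a maximum, so the gain from several tools is at most the sum of their individual gains. Thus, on every path,

$$u_\nu(L)-u_\nu(L^\circ_{\lfloor t/2\rfloor+1})\le\sum_{\tau\le t/2}\mathbf 1\{\text{build at }\tau\}\big(u_\nu(L)-u_\nu(L\cup\{A_\tau\})\big).$$

Given the task sequence and the decision at $\tau$, the outcome still has law $Q_{X_\tau}$. Taking expectations gives the second inequality. Finally, each index $\lfloor t/2\rfloor+1$ lies in $[T]$ and occurs at most twice. □

**Lemma 7 (Selecting few periods).** *Suppose $\mathbb Ee^{Z_S}\le1$ for every fixed $S\subseteq[T]$. Then every random subset $\hat S$ satisfies $\mathbb EZ_{\hat S}\le1+\mathbb E|\hat S|\ln T$.*

*Proof.* By Jensen's inequality,

$$\mathbb E[Z_{\hat S}-|\hat S|\ln T]\le\ln\mathbb E\sum_ST^{-|S|}e^{Z_S}\le\ln(1+1/T)^T\le1.\qquad\square$$

### A.2 Proof of the Upper Bound in Theorem 1

Take the optimal causal policy as comparator. By (3), $U^\circ+B^\circ\le(1+1/b)J^*$. Set

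$$\kappa=J^*/b\in[1,n],\qquad \beta=B^\circ/b\le\kappa,\qquad \alpha=\frac1{32\kappa},\qquad c=1+\frac1\gamma.$$

Our assumptions give $T_0\le T-b$ and $b\ge9\gamma$. We use ETA's restarted clock and first condition on $\hat p$. Define the normalized proxy cost

$$C_t=\big(u_{\hat p}(L_t)+b_{X_t}\mathbf 1\{\text{build at }t\}\big)/b.$$

**Potential.** Let

$$y_t=\gamma t\,u_{\hat p}(L_t)/b,\qquad z_t=\gamma(t-1)u_{\hat p}(L_t)/b.$$

Each period consists of a drift from $z_t$ to $y_t=z_t+y_t/t$, followed by a jump down to $z_{t+1}=y_t-D_t$. Without a build, $D_t=0$. Given a build on $x$, the mean of $D_t$ is $\gamma t\Delta_{\hat p}(x,L_t)/b>b_x/b\ge1$.

With $I=[\beta-\frac14,\beta+\frac14]$, define

$$\psi(y)=y-2\,\mathrm{length}([0,y]\cap I),\qquad \phi(y)=y+\alpha\psi(y).$$

The slope of $\phi$ is $1-\alpha$ inside $I$ and $1+\alpha$ outside it. Also $\phi(0)=0$ and $\phi(y)\ge y-\alpha$.

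**Jump.** We have $\psi(y)-\psi(y-D)\ge D-1$ for $0\le D\le y$. A build therefore does not increase $\psi$ in expectation. For $t\le T_0$, with $\mathbb E_t$ conditioning on the history before period $t$,

$$\mathbb E_t\big[b_{X_t}\mathbf 1\{\text{build}\}/b+\phi(z_{t+1})-\phi(y_t)\big]\le-\sigma_t,$$

where

$$\sigma_t=\frac1b\sum_xp(x)\big(\gamma t\Delta_{\hat p}(x,L_t)-b_x\big)_+.$$

Apply $a_+\ge(v_t(x)/t)a$ to each term and use Lemma 6. Together with $\sigma_t\ge0$, this gives

$$\sigma_t\ge\frac2t(y_t-\beta)_+-\frac{2\gamma}{b}e_t(\hat p).\tag{5}$$

**Drift.** Put $t_1=\kappa b/\gamma\ge9\kappa$ and

$$d_t=u_{\hat p}(L_t)/b+\phi(y_t)-\phi(z_t).$$

In every period, $d_t\le(c+\alpha)y_t/t\le3\gamma/(2b)$. For $t>t_1$, we claim that

$$t\,d_t-2(y_t-\beta)_+\le(c-\alpha)\beta.\tag{6}$$

If $|y_t-\beta|\le1/8$, then $y_t/t\le1/8$, so $[z_t,y_t]\subseteq I$. Hence $t\,d_t=(c-\alpha)y_t$. The function $(c-\alpha)y-2(y-\beta)_+$ is maximized at $y=\beta$, which gives (6).

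If $|y_t-\beta|>1/8$, use $1\le c+\alpha\le3/2$. The left side of (6) is then at most

$$(c+\alpha)\beta-\tfrac12|y_t-\beta|\le(c+\alpha)\beta-\tfrac1{16}\le(c-\alpha)\beta,$$

because $2\alpha\beta\le1/16$.

**Summation.** The quantity $\mathbb E_t[C_t+\phi(z_{t+1})-\phi(z_t)]$ is at most $d_t-\sigma_t$. This is at most $3\gamma/(2b)$ for $t\le t_1$. By (5) and (6), it is at most $(c-\alpha)\beta/t+2\gamma e_t(\hat p)/b$ for $t_1<t\le T_0$. Moreover,

$$\sum_{t_1<t\le T_0}\frac1t\le\frac19+\ln\frac{2n}\kappa\le1+\ln\frac n\kappa.$$

No build occurs after $T_0$, and $\gamma T_0\ge T$. The remaining proxy cost is therefore at most $z_{T_0+1}\le\phi(z_{T_0+1})+\alpha$.

Now telescope and average over $\hat p$, using $\mathbb E\,e_t(\hat p)=e_t(p)$. Since $3\kappa/2+\alpha+c\beta\le3\kappa$,

$$\hat J:=b\,\mathbb E\sum_tC_t\le3J^*+(c-\alpha)\ln(n/\kappa)\,B^\circ+4\gamma U^\circ.\tag{7}$$

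Let $H=\ln n-\ln\ln n+16$. Then $4\gamma\le H\le b$. The inequality $\ln\kappa+a/\kappa\ge1+\ln a$, valid for $a>0$, gives

$$(c-\alpha)\ln\frac n\kappa\le\ln n+9-\left(\ln\kappa+\frac{\ln n}{32\kappa}\right)\le H.$$

Thus (7) yields $\hat J\le3J^*+H(1+1/b)J^*\le(H+4)J^*$.

**Estimation error.** For a fixed set $S$ of periods after the initial sample, the library $L^S=\{A_\tau:\tau\in S\}$ is independent of $\hat p$. By Hoeffding's lemma, for each $\lambda>0$ the variable

$$Z_S=\lambda\big(u(L^S)-u_{\hat p}(L^S)\big)-\lambda^2/(8b)$$

satisfies $\mathbb Ee^{Z_S}\le1$. Apply Lemma 7 to the periods in which ETA built before $t$, and optimize $\lambda$. If $N$ is the total number of builds, then

$$\mathbb E[u(L_t)-u_{\hat p}(L_t)]\le\sqrt{\frac{1+\mathbb EN\ln T}{2b}}.$$

Here $\mathbb EN\le\hat J/b\le(\ln n+20)\kappa$. The total error over at most $T=nb$ periods is therefore at most

$$J^*\sqrt{\frac{n^2(\ln n+21)\ln(nb)}{2b}}\le J^*\sqrt{\frac{5(\ln n+21)\ln n}{2n^2}}\le J^*,$$

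using $b\ge n^4$ and then $n\ge16$. The initial sample costs $b\le J^*$. By (3), ETA costs at most $(H+6)J^*$. □

### A.3 Proof of the Lower Bound in Theorem 1

Fix $n\ge16$, put $k=\lfloor\ln n\rfloor+1$, and take a small $\varepsilon>0$. Choose an integer $M$ so large that

$$\sqrt{ne^{k/\varepsilon^3}/M}\le\varepsilon\qquad\text{and}\qquad nk^{-M}\le\varepsilon.$$

Let $T=nb$ with $b\to\infty$. Below, $O(1)$ terms may depend on $n,\varepsilon,M$, but not on $b$ or the policy.

**Construction.** The types are *elements* $y\in[k]^M$ and *triggers* $(i,j)\in[M]\times[k]$. Triggers with the same $i$ form *group $i$*. An element's tool serves only that element. The tool of $(i,j)$ serves that trigger and every element with $y_i=j$.

Under $p_0$, each trigger has probability $\varepsilon/T$. Under $p_i$, for $i\in[M]$, the triggers of group $i$ instead have probability $1/(\varepsilon T)$ each. In both cases the remaining mass is uniform on elements.

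**Cost of the optimum.** Knowing $p_i$, build each trigger of group $i$ at its first arrival. In expectation, at most $\varepsilon T/k$ elements with $y_i=j$ precede the first $(i,j)$. The expected number of trigger tasks is $O(1)$. Hence

$$J^*\le kb+\varepsilon nb+O(1).\tag{8}$$

**The recurring group is rarely found.** Fix any policy. Let $E_i$ be the event that one of its first $n$ builds is on group $i$. Then $\sum_i\Pr_0(E_i)\le n$.

Let $Z_i$ be the likelihood ratio of the whole stream under $p_i$ against $p_0$. Since $p_i\le p_0$ outside group $i$,

$$\mathbb E_0Z_i^2=\Big(\sum_x\frac{p_i(x)^2}{p_0(x)}\Big)^T\le\Big(1+\frac{k}{\varepsilon^3T}\Big)^T\le e^{k/\varepsilon^3}.$$

By Cauchy–Schwarz and concavity of the square root,

$$\frac1M\sum_i{\Pr}_i(E_i)\le\frac1M\sum_i\sqrt{e^{k/\varepsilon^3}{\Pr}_0(E_i)}\le\varepsilon.$$

Fix an $i$ with $\Pr_i(E_i)\le\varepsilon$, and work under $p_i$.

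**Other groups rarely return.** After a build on a group other than $i$, the conditional probability that this group ever appears again is at most $k\varepsilon$. So, with probability at least $1-\varepsilon-nk\varepsilon$, the trigger tools among the first $n$ builds come from distinct groups.

Consider this event and let $N$ be the total number of builds. If $N\le n$, independence of the coordinates leaves at least a fraction $(1-1/k)^N-nk^{-M}$ of the elements unserved. Put

$$F=\min_{m\in\mathbb Z_{\ge0}}\big\{m+n(1-1/k)^m\big\}\le n.$$

Then $(b-1)N+Tu(L_{T+1})\ge b(F-n\varepsilon)-O(1)$. If $N>n$, the same bound follows from the first term alone. By (4),

$$J\ge(1-\varepsilon-nk\varepsilon)\big(b(F-n\varepsilon)-O(1)\big).$$

Divide by (8), let $b\to\infty$, and then let $\varepsilon\to0$. This gives $\liminf_bR(nb,b)\ge F/k$.

Finally, $1-1/k\ge e^{-1/(k-1)}$. Minimizing over real $m$ gives

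$$F\ge(k-1)\Big(1+\ln\frac n{k-1}\Big)\ge(k-1)a,\qquad a:=1+\ln n-\ln\ln n.$$

For $n\ge16$ we have $a\le\ln n<k$. Therefore $F/k\ge a-1=\ln n-\ln\ln n$. □

### A.4 Proof of the Upper Bound in Theorem 2

Take a comparator with $J^\circ=J^{\rm seq}$. Put $\Lambda=1+\ln n$, so that $(1+\ln T)/b\le\Lambda$.

**One type.** Fix $x$ with $t_x\le T$ and suppress it from the notation. Write $g_t=\delta_t-\ell_t$ with $\ell_t=b_x/(3t)$. For $t\ge t_x$, we have $\delta_t,\ell_t\in[0,1]$ and $w_t\in[1/t,t]$.

Let $f_t(w)=w+v_t\ln(T/w)$. Before clipping, update (1) changes $f_t$ by

$$w_tg_t/3-v_t\ln(1+g_t/3).$$

Clipping downward cannot increase $f_t$, because $v_t\le t$. Clipping upward increases it by at most $1/(3t)$, because the unclipped weight is at least $2/(3t)$. Also,

$$3\ln(1+g_t/3)\ge g_t-g_t^2/3\ge\tfrac23\delta_t-\tfrac43\ell_t.$$

Combining these facts,

$$w_tg_t\ge v_t\big(\tfrac23\delta_t-\tfrac43\ell_t\big)+3\big(f_t(w_{t+1})-f_t(w_t)\big)-1/t.$$

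For $t_x\le t\le T+1$ we have $0\le\ln(T/w_t)\le2\ln T$. Since $v_t$ is nondecreasing, summation by parts gives

$$\sum_{t=t_x}^T\big(f_t(w_{t+1})-f_t(w_t)\big)\ge-1-2v_T\ln T.$$

Consequently,

$$\sum_{t=1}^Tw_t(\delta_t-\ell_t)\ge\sum_{b/3\le t\le T}v_t\big(\tfrac23\delta_t-\tfrac43\ell_t\big)-(6v_T+4)(1+\ln T).\tag{9}$$

The added terms with $t<t_x$ are nonpositive, since there $\ell_t>1$. For the same reason, (9) also holds when $t_x>T$.

**All types.** Let $u_t=\mathbb E\,u(L_t)$ and $U=\sum_{t\le T}u_t$, and let $B$ be the expected build spending. By (3), $J\le U+B$.

The weights $w_t$ are determined before $X_t$, and $\mathbb E_t\,\delta(x,X_t,L_t)=\Delta(x,L_t)$. The build probability is $w_t(x)/t$. Averaging over $x\sim p$, three times the left side of (9) therefore has expectation

$$3\sum_{t=1}^Tt(u_t-u_{t+1})-B\le3U-B.$$

Apply Lemma 6 to the right side, noting that $\sum_xp(x)v_T(x)\le2B^\circ/b$. This gives

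$$3U-B\ge4(U-b/3)-8U^\circ-\tfrac83B^\circ(1+\ln(3n))-(36B^\circ+12b)\Lambda.$$

Since $1+\ln(3n)\le2.1\Lambda$ and $b,B^\circ\le J^\circ$, rearranging yields

$$J\le8U^\circ+55\Lambda J^\circ.\tag{10}$$

**Removing foresight.** For fixed $S\subseteq[T]$, put $L_t^S=\{A_\tau:\tau\in S,\ \tau<t\}$ and

$$Z_S=\sum_{t=1}^T\big((1-1/e)u(L_t^S)-r_{L_t^S}(X_t)\big).$$

For $r\in[0,1]$ we have $e^{-r}\le1-(1-1/e)r$. Conditioning period by period shows $\mathbb Ee^{Z_S}\le1$. Apply Lemma 7 to the comparator's build periods and use (3):

$$(1-1/e)U^\circ\le J^\circ+1+(B^\circ/b)\ln T\le2\Lambda J^\circ.$$

Substituting into (10) gives $J\le81\Lambda J^{\rm seq}$. □

### A.5 Proof of the Lower Bound in Theorem 2

Let $d=\lfloor\ln T/\ln(8b)\rfloor-1$. The claim is trivial unless $d\ge1$.

**Construction.** Take a complete binary tree of depth $d$. Create a *node type* for each nonroot node and a separate *trigger type* for each leaf. A node's tool serves only that node. A trigger's tool serves all triggers and all nodes on the path to its leaf.

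Choose a hidden leaf uniformly. The depth-$i$ node on its path has probability $m_i=2^{-d}(4b)^{-i}$, and other nodes have probability zero. The remaining mass is uniform on triggers. Each trigger has probability at least $\sum_im_i$.

A policy knowing the leaf builds at the first trigger and at the first arrival of the hidden leaf's trigger. It patches at most one task in expectation. Thus $J^*\le2b+1\le3b$.

**Cost of learning.** Extend the stream indefinitely. Call depth $i$ *clean* if its first $b$ tasks arrive by time $T$ and before any deeper node task. Among node tasks of depth at least $i$, each is deeper with probability at most $1/(4b)$. A union bound and Markov's inequality give

$$\Pr(i\text{ is not clean})\le\frac14+\frac b{m_iT}\le\frac12,$$

since $T\ge(8b)^{d+1}$.

For a clean depth $i$, either these $b$ tasks cost at least $b$ in total, or one of them reuses a trigger tool. In the second case, charge $i$ to that tool's build.

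Consider a trigger build. Let $D$ be the greatest node depth seen before it, with $D=0$ if there is none. Let $h$ be the depth to which its path agrees with the hidden path. Every depth charged to it lies in $[D,h]$. Given the history, the hidden path below depth $D$ is uniform, so $\mathbb E(h-D)_+\le1$. The build is therefore charged at most twice in expectation.

Averaging over the hidden leaf, $d/2\le\mathbb E[\#\text{clean depths}]\le2\,\mathbb E J/b$. Some leaf thus has $J\ge bd/4$, and its ratio is at least $d/12$. □

### A.6 Proof of Theorem 3

Dinur & Steurer (2014, Corollary 1.5) prove that, for every $\eta>0$, approximating set cover within $(1-\eta)\ln s$ is NP-hard, where $s$ is the instance size.

Take an instance with $N$ elements, $m$ sets, and optimum $k$. Create a type of probability $1/(2N)$ for each element and a trigger of probability $1/(2m)$ for each set. An element's tool serves only that element. A trigger's tool serves all triggers and the elements of its set. Put

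$$n=2N,\qquad b=\max\{n^4,2mN\},\qquad T=nb.$$

Build the triggers of an optimal cover at their first arrivals. In expectation this patches at most $m$ trigger tasks, and at most $m/N$ tasks per element. Hence $J^*\le kb+2m\le kb(1+1/N)$.

Now simulate the assumed policy, which takes polynomial time. For each trigger build, output its set. For each element build, and each element unserved at the end, output any set containing that element. This is a cover. Every unserved element contributes $T/(2N)=b$ to (4), so the cover's expected size is at most

$$\frac J{b-1}\le(1-\varepsilon)(1+1/N)^2k\ln(2N)\le(1-\varepsilon/2)k\ln N$$

for large $N$. Markov's inequality and repetition give a cover of size at most $(1-\varepsilon/4)k\ln N$ with high probability. Instances with bounded $N$ can be solved exactly. Since $N\le s$, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. □

### A.7 Proofs for the Examples

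*Proof of Theorem 4.* Building at the first arrivals of types 1 and $K$ shows that $J^*\le2b+K\le3b$. At any unserved type other than 1, score (2) equals $1+h_t/K-b$, which is nonincreasing in $t$.

Suppose this score is positive at $t=K/2$. In each period $t\le K/2$, the rule builds if $X_t\ne1$ and neither $X_t$ nor type 1 has appeared earlier. Its expected number of builds is at least

$$\sum_{t=1}^{K/2}\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)^{t-1}\ge\frac{K-1}2\Big(1-\frac1e\Big)\ge\frac K5.$$

The ratio is then at least $K/15$. In part (a), the score at $t=K/2$ is $1/2$ and $n=K$, which proves the claim.

In part (b), $n=K^2$, and it remains to treat a nonpositive score at $t=K/2$. With probability at least $1/2$, type $K$ is absent from the first $K/2$ periods. Its tool is then never built. The expected cost is at least $(T-K/2)/(2K)\ge Kb/4$, so the ratio again exceeds $K/15$. □

*Proof of Proposition 5.* Give one common type probability $1/2$, and spread the rest uniformly over $T^2$ rare types. A rare type's tool serves only that type. A build on the common type returns, with equal probability, a tool serving every type or a tool serving only the common type.

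Retrying on the common type until the broad tool appears costs at most $2b+2\le4b$ in expectation. A gated policy gets at most one such attempt. With probability at least $1/2$ it never obtains the broad tool, and then $u(L_{T+1})\ge1/2-1/(2T)\ge1/4$. By (4), its cost is at least $T/8$, which gives ratio at least $n/32$. □
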